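# THE LIMITS OF ASYMPTOTIC OPTIMALITY FOR OUT-OF-SAMPLE PREDICTION BY LEAST SQUARES MODEL AVERAGING

Claude

*Autonomous unpublished manuscript*

Asymptotic optimality of least squares model averaging is usually defined through the loss at the observed regressors. This article determines what it guarantees at a new observation. Let $\rho$ be an asymptotic bound on the product of the largest error variance, leverage, and model size, divided by the minimum averaging risk. Zhang (2021) assumes $\rho=0$ in his theorem on jackknife averaging. We consider i.i.d. samples, keep his conditions on the errors and the number of models, and assume a regular design and a bounded signal. For $\rho<1$, the out-of-sample loss of any asymptotically optimal rule is at most $4/(1+\sqrt{1-\rho})^2+o_p(1)$ times that of the best average. There are sequences of Gaussian factor models in which every such rule attains this factor, and for $\rho>1$ the factor can be infinite. Without the bound on the signal, it can be infinite even when $\rho=0$.

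## 1. INTRODUCTION

Since Hansen (2007), the standard justification of a least squares model averaging method has been asymptotic optimality: the ratio of its loss to the loss of the best weight vector tends to one. Wan, Zhang, and Zou (2010) extended this property of Mallows model averaging (MMA) to non-nested models and continuous weights. Hansen and Racine (2012) introduced jackknife model averaging (JMA) for heteroskedastic errors.

Zhang (2021) gave particularly simple conditions. They do not restrict the maximum selection risk. For JMA with balanced leverages, they allow the largest model to have

$$\bar k=o(n^{1/2}\xi_n^{1/2})\tag{1}$$

regressors, where $\xi_n$ is the minimum averaging risk. For MMA with known variance, they place no bound on $\bar k$. Peng (2025, 2026) has since obtained oracle inequalities for MMA and, under sub-Gaussian errors, its minimax optimality.

These results measure loss at the observed regressors. The loss at a new observation is a different quantity (Rosset and Tibshirani, 2020), and it has been studied in two ways. The first is to analyze cross-validation directly. Hansen (2014) does so for sieve regressions, and Zhang and Liu (2023) do so under conditions in which approximation error dominates estimation error. The second is to let model sizes be proportional to $n$. Ando and Komaki (2023) derive limiting risks in this regime, and Bellec et al. (2024) estimate ensemble risk from the residuals of pairs of estimators. Closest to our question, Chen, Jiang, and Zhang (2026) document a gap between the two losses for nested models of proportional size, and observe that the losses are close for small models.

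However, these studies do not say how much out-of-sample efficiency follows from asymptotic optimality itself. We answer this question for arbitrary candidate sets, under Zhang's conditions on the errors and the number of models, a regular i.i.d. design, and a bounded signal. Under (1), optimality for one loss is equivalent to optimality for the other. If the small $o$ in (1) is replaced by any positive constant, there are Gaussian designs in which no weights are optimal for both, although every model has $o(n)$ regressors. We find the exact worst-case cost in each direction. The lower bounds apply to every weight rule, including rules that know the distribution of the data.

Section 2 defines the two losses. Section 3 gives the upper bounds and discusses their assumptions. Section 4 gives matching examples and shows that the bound on the signal cannot be dropped. Section 5 concludes, and the Appendix contains the proofs.

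## 2. MODELS AND TWO PREDICTION LOSSES

For each $n$, let $(y_i,x_i)$, $i=1,\ldots,n$, be i.i.d. from a distribution that may depend on $n$, with

$$y_i=f(x_i)+e_i,\qquad \mathbb E(e_i|x_i)=0,\qquad \mathbb E(e_i^2|x_i)=\sigma_i^2 .$$

Let $y$, $\mu$, and $e$ be the vectors with entries $y_i$, $f(x_i)$, and $e_i$, and let $\Omega=\mathrm{diag}(\sigma_i^2)$. For a possibly data-dependent function $g$, write $\mathbb E_ng=n^{-1}\sum_ig(x_i)$, and write $\mathbb E_xg$ for its mean over a new draw of $x$.

There are $M_n$ candidate models, not necessarily nested. Model $m$ has a vector $z_m(x)$ of $k_m\ge1$ regressors, chosen without using the data. Least squares is invariant to a change of basis, so we normalize $\mathbb E_x(z_mz_m^{\mathrm T})=I$. Put $z_{mi}=z_m(x_i)$. Let $\widehat f_m$ be the least squares fit, $P_m$ its hat matrix, $A_m=I-P_m$, and $h_{m,ii}$ the diagonal entries of $P_m$. The population approximation error is $r_m=f-z_m^{\mathrm T}\mathbb E_x(z_mf)$. Set $\bar k=\max_mk_m$ and $\bar h=\max_{m,i}h_{m,ii}$.

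For $w$ in the unit simplex $\mathcal W$, let $\widehat f_w=\sum_mw_m\widehat f_m$, and define $P(w)$ and $A(w)$ likewise. The in-sample and out-of-sample losses are

$$L_n(w)=n\,\mathbb E_n(\widehat f_w-f)^2,\qquad L_n^{o}(w)=n\,\mathbb E_x(\widehat f_w-f)^2 .$$

Both exclude the irreducible error variance. Let $R_n(w)=\mathbb E\{L_n(w)|x_1,\ldots,x_n\}$ and $\xi_n=\inf_{\mathcal W}R_n$. The maximum selection risk $\eta_n$ is the largest value of $R_n$ at a vertex of $\mathcal W$. Define

$$Q_n^{\rm in}(w)=\frac{L_n(w)}{\inf_{\mathcal W}L_n},\qquad Q_n^{\rm out}(w)=\frac{L_n^o(w)}{\inf_{\mathcal W}L_n^o}.$$

A *rule* is any sequence of random vectors $\widehat w\in\mathcal W$, feasible or not. It is *in-sample optimal* if $Q_n^{\rm in}(\widehat w)\to_p1$, which is the usual asymptotic optimality. It is *out-of-sample optimal* if $Q_n^{\rm out}(\widehat w)\to_p1$.

With a known constant variance $\sigma^2$, MMA minimizes $\|A(w)y\|^2+2\sigma^2\mathrm{tr}P(w)$. JMA minimizes $\mathcal J_n(w)=\|y-\sum_mw_m\widetilde\mu_m\|^2$, where $\widetilde\mu_m$ is the vector of leave-one-out predictions from model $m$.

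## 3. WHAT ASYMPTOTIC OPTIMALITY GUARANTEES

**Assumption 1.** $\mathbb E(e_i^4|x_i)\le\upsilon$ and $\sigma_i^2\le\bar\sigma^2$ almost surely, for constants $\upsilon$ and $\bar\sigma^2$.

**Assumption 2.** $M_n^2\xi_n^{-1}\to_p0$.

**Assumption 3.** $\sigma_i^2\ge\underline\sigma^2$ almost surely, for a constant $\underline\sigma^2>0$.

**Assumption 4.** $\bar k=o(n)$, $\bar h=O_p(\bar k/n)$, and, for a constant $\rho\in[0,\infty)$,

$$\rho_n\equiv\bar\sigma^2\bar h\bar k\,\xi_n^{-1}\le\rho+o_p(1).$$

Let $\Sigma_{ms}=\mathbb E_x(z_mz_s^{\mathrm T})$ and $\widehat\Sigma_{ms}=\mathbb E_n(z_mz_s^{\mathrm T})$. Let $\mathcal F$ be the linear span of $f$ and all the regressors. Below, $\Lambda$ is a constant.

**Assumption 5.** $\max_{m,s}\|\widehat\Sigma_{ms}-\Sigma_{ms}\|_{\rm op}\to_p0$, and $\mathbb E_x(\|z_m\|^2g^2)\le\Lambda\bar k\,\mathbb E_xg^2$ for all $m$ and $g\in\mathcal F$.

**Assumption 6.** $\mathbb E_xf^2\le\Lambda$, and $\mathbb E_x(r_m^2g^2)\le\Lambda\,\mathbb E_xg^2$ for all $m$ and $g\in\mathcal F$.

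The gap between the two losses turns out to be

$$D_n(w)=\sum_{i=1}^n\sigma_i^2\Big(\sum_{m}w_mh_{m,ii}\Big)^2\le\rho_n\xi_n.\tag{2}$$

**THEOREM 1.** *If Assumptions 1–6 hold, then*

$$\sup_{w\in\mathcal W}\frac{|L_n(w)-R_n(w)|+|L_n^o(w)-R_n(w)+D_n(w)|}{R_n(w)}\to_p0 .$$

The proof is in Appendix A.2. Every model passes a fraction $h_{m,ii}\ge0$ of the same error $e_i$ into its fitted value at $x_i$. Averaging cannot diversify this term away, and it has no counterpart at a new observation. The in-sample loss therefore charges large models an extra $D_n(w)$.

For $0\le\rho<1$, define

$$\psi(\rho)=\frac{4}{(1+\sqrt{1-\rho})^2}.$$

**THEOREM 2.** *Suppose that Assumptions 1–6 hold.*

*(a) If $\rho<1$, every in-sample optimal rule satisfies $Q_n^{\rm out}(\widehat w)\le\psi(\rho)+o_p(1)$.*

*(b) Every out-of-sample optimal rule satisfies $Q_n^{\rm in}(\widehat w)\le1+\rho+o_p(1)$.*

*In particular, the two kinds of optimality are equivalent when $\rho=0$.*

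Under homoskedasticity, MMA is in-sample optimal by Theorem 1 of Zhang (2021), or directly by Lemma A.2 below. Hence part (a) applies to it. JMA follows the other loss.

**THEOREM 3.** *If Assumptions 1–6 hold, then*

$$L_n^o(\widehat w_{\rm JMA})=\inf_{\mathcal W}L_n^o+o_p(\xi_n),\qquad Q_n^{\rm in}(\widehat w_{\rm JMA})\le1+\rho+o_p(1).$$

*If also $\rho<1$, then JMA is out-of-sample optimal.*

Theorems 2 and 3 are proved in Appendix A.3.

### 3.1. Discussions of Assumptions 1–6

Assumptions 1–3 are those of Zhang (2021), with convergence in probability in place of almost sure convergence. The bound on $\bar h$ in Assumption 4 is a weak form of his balance condition (15). Given this bound, his Assumption 4 corresponds to $\rho=0$, which is (1).

Assumptions 5 and 6 are additional. They hold, together with the bound on $\bar h$, in two familiar cases.

*Bounded designs.* Suppose that $\|z_m\|^2\le\Lambda\bar k$, as is standard for regression splines (Newey, 1997). Suppose also that $r_m^2\le\Lambda$, $\mathbb E_xf^2\le\Lambda$, and $\bar k\log(nM_n)=o(n)$. The moment inequalities are immediate. The matrix Bernstein inequality (Tropp, 2012, Thm. 1.6) gives

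$$\Pr(\|\widehat\Sigma_{ms}-\Sigma_{ms}\|_{\rm op}>\epsilon)\le2\bar k\exp(-cn\epsilon^2/\bar k),\qquad 0<\epsilon\le1,$$

for a constant $c>0$. A union bound gives the remaining conditions.

*Gaussian designs.* Suppose that $f$ and the regressors are jointly normal, with constants allowed, and that $\log(nM_n)=O(\bar k)$ and $\bar k=o(n)$. Then $\mathbb E_xg^4\le3(\mathbb E_xg^2)^2$ on $\mathcal F$. This gives the moment inequality in Assumption 5, and it gives Assumption 6 when $\mathbb E_xf^2$ is bounded.

Next, an $n\times d$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$. The constants depend only on the sub-Gaussian norm (Vershynin, 2012, Thm. 5.39). Applying this to an orthonormal basis for each pair of models gives the rest of Assumption 5. Chi-squared tail bounds give $\max_{m,i}\|z_{mi}\|^2=O_p(\bar k)$, and hence $\bar h=O_p(\bar k/n)$.

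## 4. LOWER BOUNDS

Our first example divides many noisy measurements of one factor into disjoint groups. Grouped predictors are common in high-dimensional model averaging; see Ando and Li (2014).

Fix $\rho>0$ and $\theta\in(0,1]$ with $\theta<\rho$. Let $k=k_n$ be any sequence of integers with $k/n^{3/4}\to\infty$ and $k/n\to0$. Put $J=\lceil n^{1/4}\rceil$ and $\alpha=(\rho-\theta^2)^{-1/2}$, and choose $\lambda_n>0$ with $\lambda_n/(1+\lambda_n)\to\theta$. An observation is generated from independent standard normal variables $\phi,e,\epsilon_{mj}$ by

$$y=\frac{\alpha k}{n}\,\phi+e,\qquad x_{mj}=\sqrt{\lambda_n/k}\;\phi+\epsilon_{mj},\qquad 1\le m\le J,\quad 1\le j\le k.\tag{3}$$

The vector $x$ consists of $\phi$ and all the $x_{mj}$. Model $m\in\{1,\ldots,J\}$ uses $x_{m1},\ldots,x_{mk}$, and model $0$ uses only a constant.

**THEOREM 4.** *In design (3), Assumptions 1–6 hold with $\bar\sigma^2=1$ and $\rho_n\to_p\rho$.*

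*(a) Every in-sample optimal rule, including MMA, satisfies*

$$Q_n^{\rm out}(\widehat w)\to_p\Big(\frac{1-\theta^2/\rho}{1-\theta}\Big)^2 .$$

*The limit equals $\psi(\rho)$ when $\rho<1$ and $\theta=1-\sqrt{1-\rho}$. It is infinite when $\rho>1$ and $\theta=1$.*

*(b) JMA and every out-of-sample optimal rule satisfy*

$$Q_n^{\rm in}(\widehat w)\to_p1+\frac{(\rho-\theta)^2}{\rho-\theta^2}.$$

*The limit tends to $1+\rho$ as $\theta\downarrow0$.*

The second example concerns the maximum selection risk. Assumptions 1 and 6 imply $\eta_n=O_p(n)$. Without Assumption 6, the conclusions can fail even if $\eta_n/n$ grows arbitrarily slowly.

**THEOREM 5.** *For every sequence $b_n\to\infty$, there is a sequence of homoskedastic Gaussian designs satisfying Assumptions 1–5 with $\rho=0$ and $\eta_n=O_p(nb_n^2)$, in which*

*(a) every in-sample optimal rule, including MMA, satisfies $Q_n^{\rm out}(\widehat w)\to_p\infty$;*

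*(b) $Q_n^{\rm in}(\widehat w_{\rm JMA})\to_p\infty$.*

*Moreover, $M_n^2\xi_n^{-1}$, $\bar h$, and $\rho_n$ tend to zero almost surely.*

The proofs are in Appendixes A.4 and A.5.

### 4.1. Discussions of Theorems 4 and 5

Table 1 combines Theorems 2–4. The out-of-sample guarantee stays below four for all $\rho<1$ and disappears for $\rho>1$.

**TABLE 1.** Least upper bounds on the limiting loss ratios under Assumptions 1–6

| Rule | Ratio | $\rho=0$ | $0<\rho<1$ | $\rho>1$ |
|---|---|---|---|---|
| In-sample optimal, such as MMA | $Q_n^{\rm out}$ | $1$ | $\psi(\rho)$ | $\infty$ |
| Out-of-sample optimal, or JMA | $Q_n^{\rm in}$ | $1$ | $1+\rho$ | $1+\rho$ |

Under Assumptions 1–6, two features of design (3) are necessary: the models must be non-nested, and $\bar k/n^{3/4}$ must be unbounded. To see this, note that

$$D_n(w)\le\bar\sigma^2\bar h\sum_{m,s}w_mw_s\min(k_m,k_s),\qquad R_n(w)\ge\underline\sigma^2\sum_{m,s}w_mw_s\mathrm{tr}(P_mP_s).$$

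For nested models the two double sums are equal, so $D_n/R_n=O(\bar h)$. In general, the first is at most $M_n\sum_mw_m^2k_m$, and the second is at least $\sum_mw_m^2k_m$. Together with (2), this gives

$$\sup_{\mathcal W}(D_n/R_n)^3=O(M_n^2\bar h^2\rho_n)=O_p(M_n^2\xi_n^{-1}\bar k^4n^{-3}),$$

which vanishes when $\bar k=O(n^{3/4})$. In either case, Theorem 1 makes the two kinds of optimality equivalent. With equal leverages and variances, $D_n(w)$ is $\sigma^2\{\mathrm{tr}P(w)\}^2/n$, a quantity that also appears in Li's (1986) analysis of generalized cross-validation.

The designs in Theorem 5 satisfy all four assumptions of Zhang (2021). Thus, when the distribution may vary with $n$, his Theorem 2 on JMA needs a further condition. The difficulty lies in his step (A.33), which treats the leave-one-out risk as uniformly equivalent to $R_n$. Leave-one-out fitting rescales the residuals of different models by different amounts, and this can upset a cancellation of large biases. Theorem 3 with $\rho=0$ gives his conclusion under our assumptions. His theorem on MMA is unaffected.

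## 5. CONCLUSIONS

For regular i.i.d. designs with a bounded signal, and under Zhang's (2021) conditions on the errors and the number of models, the rate $\bar k=o(n^{1/2}\xi_n^{1/2})$ is the exact worst-case boundary for asymptotic optimality to carry over to new observations. Beyond it, the two losses can require different weights, so no change of criterion can serve both. For $\rho<1$, MMA with known constant variance is optimal for the in-sample loss, and JMA is optimal for the out-of-sample loss.

Our examples use distributions that change with $n$. We have not tried to weaken Assumption 2. We have also not determined whether, when $\rho=0$, the bound on $\mathbb E_xf^2$ can be replaced by $\eta_n=O_p(n)$.

# APPENDIXES

## A.1. NOTATIONS AND PRELIMINARY RESULTS

We drop the subscript $n$ from $M,L,L^o,R,D,\xi$, and $\mathcal J$. The notation $u\lesssim v$ means $|u|\le O_p(1)v$, and $u\ll v$ means $|u|\le o_p(1)v$. In both cases, the random factor does not depend on $w\in\mathcal W$ or on the indices $m,s,i$.

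For vectors, matrices, and functions indexed by models, an argument or subscript $v\in\mathbb R^M$ denotes the linear combination with coefficients $v$. Matrices carry the Frobenius inner product.

If $\mathbb EU_{ms}^2\le c_{ms}^2$ for nonrandom $c_{ms}\ge0$, then

$$U_{ms}\lesssim Mc_{ms},\tag{A.1}$$

because $\sum_{m,s}U_{ms}^2/c_{ms}^2$ has mean at most $M^2$, with $0/0=0$.

The first two lemmas put the argument of Zhang (2021, Appendix A.2) in a general form.

**LEMMA A.1.** *Let $q$ be a nonrandom positive semidefinite quadratic form on $\mathbb R^M$. Let $U_1,\ldots,U_M$ be random linear forms with $\mathbb EU_j(v)^2\le Cq(v)$ for all $v$. Then there is a random variable $Z$ with $\mathbb EZ^2\le CM^2$ such that, almost surely, $|U_j(v)|\le Zq(v)^{1/2}$ for all $j$ and $v$.*

**Proof.** Take a $q$-orthogonal basis $v_1,\ldots,v_M$ with $q(v_l)\in\{0,1\}$. If $q(v_l)=0$, then $U_j(v_l)=0$ almost surely. Put $Z^2=\sum_{j,l}U_j(v_l)^2$ and apply the Cauchy–Schwarz inequality. □

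**LEMMA A.2.** *Let $\varepsilon$ have independent centered coordinates, with fourth moments at most $\upsilon$ and variances at least $\underline\sigma^2$. Let $d_m$ be fixed vectors, and let $K,T_1,\ldots,T_M$ be fixed matrices of the same size with operator norms at most $c_0$. Put $\zeta(v)=d(v)+T(v)\varepsilon$ and $q(v)=\mathbb E\|\zeta(v)\|^2$. Then*

$$\|\zeta(w)\|^2-q(w)\lesssim c_0Mq(w)^{1/2},\qquad \langle K\varepsilon,\zeta(w)\rangle-\mathbb E\langle K\varepsilon,\zeta(w)\rangle\lesssim c_0Mq(w)^{1/2}.$$

*The implicit factors have second moments bounded in terms of $\upsilon$ and $\underline\sigma^2$ only, so the lemma can be applied conditionally.*

**Proof.** For a vector $a$ and a square matrix $B$, independence gives $\mathrm{var}(a^{\mathrm T}\varepsilon)\le\upsilon^{1/2}\|a\|^2$ and $\mathrm{var}(\varepsilon^{\mathrm T}B\varepsilon)\le2\upsilon\|B\|_F^2$. Also, $q(v)\ge\|d(v)\|^2+\underline\sigma^2\|T(v)\|_F^2$.

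Let $U_j(v)$ be $\langle T_j\varepsilon,2d(v)+T(v)\varepsilon\rangle$ minus its mean. It is linear in $v$ and has variance at most $Cc_0^2q(v)$. Since $\|\zeta(w)\|^2-q(w)=\sum_jw_jU_j(w)$, Lemma A.1 gives the first bound. The second concerns a single linear form with the same variance bound. □

**LEMMA A.3.** *Let $(a_i,a_i')$ be i.i.d. pairs of square-integrable random vectors, with $\mathbb Ea_1=0$ and $\mathbb E\langle a_1,v\rangle^2\le\nu\|v\|^2$ for all $v$. Then*

$$\mathbb E\Big(\sum_{i\ne j}\langle a_i,a_j'\rangle\Big)^2\le\nu\big(n^3\|\mathbb Ea_1'\|^2+2n^2\mathbb E\|a_1'\|^2\big).$$

**Proof.** Write the sum as

$$(n-1)\sum_i\langle a_i,\mathbb Ea_1'\rangle+\sum_{i\ne j}\langle a_i,a_j'-\mathbb Ea_1'\rangle .$$

On squaring, any product in which an index occurs only once has mean zero. The first part therefore contributes at most $\nu n^3\|\mathbb Ea_1'\|^2$, and the cross term vanishes. The second part contributes at most $2n^2$ terms, each bounded by $\nu\mathbb E\|a_1'\|^2$. □

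**LEMMA A.4.** *Let $u\in\mathbb R^n$ be a unit vector, $n\ge2$. Let $P_1,\ldots,P_J$ be i.i.d. orthogonal projections of rank $k$, whose law is invariant under conjugation by orthogonal matrices fixing $u$. Then $\bar P=J^{-1}\sum_mP_m$ satisfies*

$$\mathbb E\|\bar P-(k/n)I\|_F^2\le k/J+2,\qquad \mathbb E\|(I-uu^{\mathrm T})\bar Pu\|^2\le1/J.$$

**Proof.** By invariance, $\mathbb EP_1=c_1uu^{\mathrm T}+c_2(I-uu^{\mathrm T})$, where $c_1\in[0,1]$ and $c_2=(k-c_1)/(n-1)$. Hence $\|\mathbb EP_1-(k/n)I\|_F^2\le2$ and $(I-uu^{\mathrm T})\mathbb EP_1u=0$. The variances of the two averages are at most $k/J$ and $1/J$, because $\|P_m\|_F^2=k$ and $\|P_mu\|\le1$. □

## A.2. PROOF OF THEOREM 1

Put $\kappa=\bar k^2/n$, $\widehat\Sigma_m=\widehat\Sigma_{mm}$, $\Delta_{ms}=\widehat\Sigma_{ms}-\Sigma_{ms}$, and $\delta=\max_{m,s}\|\Delta_{ms}\|_{\rm op}$. Bounds involving $\widehat\Sigma_m^{-1}$ are taken on the event $\delta\le1/2$, whose probability tends to one. There, $h_{m,ii}=\{1+O(\delta)\}\|z_{mi}\|^2/n$. Since $\bar h\ge\bar k/n$, the assumptions give

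$$\|z_{mi}\|^2\lesssim\bar k,\qquad \kappa\lesssim\xi,\qquad M^2\ll\xi\le R(w).\tag{A.2}$$

Let $g_m=z_m^{\mathrm T}\widehat\Sigma_m^{-1}\mathbb E_n(z_mr_m)$. Then

$$\sqrt n(\widehat f_m-f)=\sqrt n(g_m-r_m)+T_me,\qquad T_me=n^{-1/2}z_m^{\mathrm T}\widehat\Sigma_m^{-1}\sum_iz_{mi}e_i .$$

Regard $\mathcal F$ as a Euclidean space with squared norm $\mathbb E_xg^2$. Then $\|T_m\|_{\rm op}^2=\|\widehat\Sigma_m^{-1}\|_{\rm op}\le2$. Let $R^o(w)=\mathbb E\{L^o(w)|x_1,\ldots,x_n\}$. Applying Lemma A.2 conditionally, first with $P_m$ and then with $T_m$, gives

$$L(w)-R(w)\lesssim MR(w)^{1/2},\qquad L^o(w)-R^o(w)\lesssim MR^o(w)^{1/2}.$$

It therefore suffices to prove $R(w)-R^o(w)-D(w)\ll R(w)$.

Let $\widehat\Gamma_{ms}=n^{-1}\sum_i\sigma_i^2z_{mi}z_{si}^{\mathrm T}$ and $\Gamma_{ms}=\mathbb E\widehat\Gamma_{ms}$. Splitting each risk into variance and squared bias shows that $R-R^o-D$ is the sum of the left sides of

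$$\sum_{m,s}w_mw_s\langle\widehat\Sigma_m^{-1}\Delta_{ms}\widehat\Sigma_s^{-1},\widehat\Gamma_{ms}\rangle-D(w)\ll R(w),\tag{A.3}$$

$$n(\mathbb E_n-\mathbb E_x)(r_w-g_w)^2\ll R(w).\tag{A.4}$$

**Proof of (A.3).** For given $m,s$, put $Z_i=z_{mi}z_{si}^{\mathrm T}$. Assumption 5 gives, for every matrix $B$,

$$\mathbb E\langle Z_i,B\rangle^2\le\mathbb E_x(\|z_m\|^2\|Bz_s\|^2)\le\Lambda\bar k\|B\|_F^2,\qquad \mathbb E\|Z_i\|_F^2\le\Lambda\bar k^2 .$$

Also, $\|Z_i\|_F\lesssim\bar k$, $\|\Sigma_{ms}\|_{\rm op}\le1$, and $\|\Gamma_{ms}\|_{\rm op}\le\bar\sigma^2$.

Expand $\|\Delta_{ms}\|_F^2$ and $\|\widehat\Gamma_{ms}-\Gamma_{ms}\|_F^2$ as double sums over observations. The terms with $i=j$ contribute $\lesssim\kappa$. By Lemma A.3 and (A.1), the others contribute $\lesssim M\bar k^{3/2}/n\le M\kappa^{1/2}$. Thus

$$\|\Delta_{ms}\|_F^2+\|\widehat\Gamma_{ms}-\Gamma_{ms}\|_F^2\lesssim\xi.\tag{A.5}$$

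Next,

$$\sum_{m,s}w_mw_s\|\widehat\Sigma_m^{-1/2}\widehat\Gamma_{ms}\widehat\Sigma_s^{-1/2}\|_F^2=\mathrm{tr}\{P(w)\Omega P(w)\Omega\}\le\bar\sigma^2R(w).$$

Combining this with (A.5) and Jensen's inequality yields

$$\sum_{m,s}w_mw_s\big(\|\widehat\Gamma_{ms}\|_F+\|\Gamma_{ms}\|_F\big)\lesssim R(w)^{1/2}.\tag{A.6}$$

By (A.5) and (A.6), replacing both inverses in (A.3) by identity matrices causes an error $\lesssim\delta R(w)$. It remains to consider

$$\langle\Delta_{ms},\widehat\Gamma_{ms}\rangle=n^{-2}\sum_{i,j}\langle Z_i-\Sigma_{ms},\sigma_j^2Z_j\rangle .$$

By Lemma A.3 and (A.1), the terms with $i\ne j$ contribute

$$\lesssim M(\bar k/n)^{1/2}\big(\|\Gamma_{ms}\|_F+\kappa^{1/2}\big).$$

Their weighted sum is $\ll R(w)$ by (A.2) and (A.6). The terms with $i=j$ contribute

$$n^{-2}\sum_i\sigma_i^2\big(\|z_{mi}\|^2\|z_{si}\|^2-z_{mi}^{\mathrm T}\Sigma_{ms}z_{si}\big).$$

This differs from $\sum_i\sigma_i^2h_{m,ii}h_{s,ii}$ by $\lesssim\delta\kappa+\bar k/n\ll\xi$. Summing with weights $w_mw_s$ proves (A.3). □

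**Proof of (A.4).** Put $\beta_m=\mathbb E_xr_m^2$, $B(w)=n\mathbb E_xr_w^2$, and $G(w)=\bar k\sum_mw_m\beta_m$. Since $r_m$ is a projection residual, $\beta_m=\mathbb E_x(fr_m)$. Hence

$$G(w)=\bar k\,\mathbb E_x(fr_w)\le\{\Lambda\kappa B(w)\}^{1/2}.\tag{A.7}$$

By Assumption 6, Lemma A.1 applies to $U_j(v)=n(\mathbb E_n-\mathbb E_x)(r_jr_v)$ with $q=B$. It gives

$$n(\mathbb E_n-\mathbb E_x)r_w^2\lesssim MB(w)^{1/2}.\tag{A.8}$$

Define

$$a_i^{ms}=z_{mi}r_s(x_i)-\mathbb E_x(z_mr_s),\qquad Y_{ms}=n^{-1/2}\sum_ia_i^{ms},$$

and let $a_i^{mw}$ and $Y_{mw}$ be their weighted sums over $s$. Bessel's inequality gives $\|\mathbb E_x(z_mr_w)\|^2\le B(w)/n$. With (A.2) and (A.8), it follows that

$$n^{-1}\sum_i\|a_i^{mw}\|^2\lesssim(\bar k/n)\{B(w)+M^2\}.\tag{A.9}$$

Assumptions 5 and 6 give $\mathbb E\|a_i^{ms}\|^2\le\Lambda\bar k\beta_s$ and $\mathbb E\langle a_i^{ms},v\rangle^2\le\Lambda\|v\|^2$. Therefore, by Lemma A.3 and (A.1),

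$$\Big|n^{-1}\sum_{i\ne j}\langle a_i^{ms},a_j^{ms}\rangle\Big|+\Big|n^{-1}\sum_{i\ne j}\langle a_i^{mm},a_j^{ms}\rangle\Big|\lesssim M(\bar k\beta_s)^{1/2}.\tag{A.10}$$

Using (A.9) at the $s$th vertex together with (A.10), we get $\|Y_{ms}\|^2\lesssim\bar k\beta_s+M^2$.

Because $\mathbb E_x(z_mr_m)=0$, we have $\sqrt n\,g_m=z_m^{\mathrm T}\widehat\Sigma_m^{-1}Y_{mm}$. Convexity then gives $n\mathbb E_ng_w^2\lesssim G(w)+M^2$. Also, $n\mathbb E_n(r_w-g_w)^2=\|A(w)\mu\|^2\le R(w)$. By (A.8), (A.7), and (A.2),

$$B(w)\lesssim R(w)+G(w)+M^2+MB(w)^{1/2}\lesssim R(w)+\{\xi B(w)\}^{1/2}.$$

Solving this inequality gives $B(w)\lesssim R(w)$. Consequently,

$$B(w)+G(w)+\max_m\|Y_{mw}\|^2+\sum_mw_m\|Y_{mm}\|^2\lesssim R(w).\tag{A.11}$$

Now expand the square in (A.4). The term in $r_w^2$ is $\ll R(w)$ by (A.8) and (A.11). The term in $g_w^2$ is

$$\sum_{m,s}w_mw_sY_{mm}^{\mathrm T}\widehat\Sigma_m^{-1}\Delta_{ms}\widehat\Sigma_s^{-1}Y_{ss}\lesssim\delta R(w).$$

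The cross term is $-2\sum_mw_mY_{mm}^{\mathrm T}\widehat\Sigma_m^{-1}Y_{mw}$. By (A.11), replacing $\widehat\Sigma_m^{-1}$ by $I$ causes an error $\lesssim\delta R(w)$. Write

$$\sum_mw_m\langle Y_{mm},Y_{mw}\rangle=\sum_mw_m\,n^{-1}\sum_{i,j}\langle a_i^{mm},a_j^{mw}\rangle .$$

By (A.10), the terms with $i\ne j$ contribute $\lesssim MG(w)^{1/2}\ll R(w)$. By (A.9), (A.11), and the Cauchy–Schwarz inequality, the terms with $i=j$ contribute

$$\lesssim\{(\bar k/n)R(w)\}^{1/2}\sum_mw_m(\bar k\beta_m+M^2)^{1/2}\lesssim(\bar k/n)^{1/2}R(w).$$

Since $\bar k=o(n)$, this proves (A.4) and Theorem 1. □

## A.3. PROOFS OF THEOREMS 2 AND 3

Let $H_m=\mathrm{diag}(h_{m,ii})$ and $S=R-D$. Define the $n\times(n+1)$ matrix

$$F_m=\big(A_m\mu,\ (P_m-H_m)\Omega^{1/2}\big).$$

The diagonal and off-diagonal parts of a matrix are orthogonal, so

$$S(w)=\|F(w)\|_F^2,\qquad D(w)=\|H(w)\Omega^{1/2}\|_F^2 .$$

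By (2), $S\ge(1-\rho_n)R$ and $R\le S+\rho_n\xi$. Also, $\inf S\le\xi$. Theorem 1 therefore gives

$$L^o(w)-S(w)\ll S(w)+\xi,\qquad \inf L^o=\inf S+o_p(\xi).\tag{A.12}$$

In particular, every out-of-sample optimal rule satisfies

$$S(\widehat w)=\inf S+o_p(\xi).\tag{A.13}$$

**Proof of Theorem 2.** If (A.13) holds, then $R(\widehat w)=S(\widehat w)+D(\widehat w)\le\{1+\rho_n+o_p(1)\}\xi$. Since $L/R\to_p1$ uniformly, this proves (b).

For (a), work on the event $\rho_n<1$, and let $w^*$ minimize $R$. The first-order condition on the simplex is

$$\langle F(w^*),F(w)\rangle+\langle H(w^*)\Omega^{1/2},H(w)\Omega^{1/2}\rangle\ge\xi\quad\text{for all }w\in\mathcal W.\tag{A.14}$$

It implies $\|F(w)-F(w^*)\|_F^2\le R(w)-\xi$. An in-sample optimal rule has $R(\widehat w)/\xi\to_p1$, and hence $S(\widehat w)=S(w^*)+o_p(\xi)$.

Put $\tau=\{D(w^*)/\xi\}^{1/2}$, so that $S(w^*)=(1-\tau^2)\xi$. Applying the Cauchy–Schwarz inequality and (2) to (A.14) gives

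$$(1-\tau^2)^{1/2}\{S(w)/\xi\}^{1/2}\ge1-\tau\sqrt{\rho_n}.$$

The number $c=2/(1+\sqrt{1-\rho_n})$ satisfies $c-1=c^2\rho_n/4$. Thus

$$c(1-\tau\sqrt{\rho_n})-(1-\tau^2)=(\tau-c\sqrt{\rho_n}/2)^2\ge0 .$$

It follows that

$$\frac{S(w^*)}{\inf S}\le\Big(\frac{1-\tau^2}{1-\tau\sqrt{\rho_n}}\Big)^2\le c^2=\psi(\rho_n).$$

Since $\rho<1$, we have $\xi\lesssim\inf S$, so $L^o/S\to_p1$ uniformly by (A.12). The function $\psi$ is continuous and increasing, and (a) follows. □

**Proof of Theorem 3.** The leave-one-out formula gives $\widetilde\mu_m=\widetilde P_my$, where

$$\widetilde P_m=(I-H_m)^{-1}(P_m-H_m),\qquad I-\widetilde P_m=(I-H_m)^{-1}A_m .$$

The matrix $\widetilde P_m$ has zero diagonal, and its operator norm is at most 2 when $\bar h\le1/2$. Put $\widetilde F_m=(I-H_m)^{-1}F_m$. Apply Lemma A.2 conditionally with $\zeta(w)=\widetilde\mu(w)-\mu$ and $K=I$. Here $e^{\mathrm T}\zeta(w)$ has conditional mean zero, so

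$$\mathcal J(w)-\|e\|^2-\|\widetilde F(w)\|_F^2\lesssim M\|\widetilde F(w)\|_F .$$

Next, $\sum_mw_m\|A_m\mu\|^2=\mu^{\mathrm T}A(w)\mu\le\|\mu\|R(w)^{1/2}$. Assumptions 4 and 6 give $\bar h\|\mu\|\lesssim\bar k/\sqrt n\lesssim\xi^{1/2}$. By convexity,

$$\|\widetilde F(w)-F(w)\|_F^2\le4\bar h^2\sum_mw_m\|F_m\|_F^2\lesssim\bar h^2\{\|\mu\|R(w)^{1/2}+\bar k\}\lesssim\bar hR(w).$$

Hence $\mathcal J(w)-\|e\|^2-S(w)\ll R(w)\lesssim S(w)+\xi$, and JMA satisfies (A.13). The first claim follows from (A.12), and the second from the proof of Theorem 2(b). The last follows because $\xi\lesssim\inf S$ when $\rho<1$. □

## A.4. PROOF OF THEOREM 4

Let $\kappa=k^2/n$. The choices of $k$ and $J$ give $J^2=o(\kappa)$ and $k/J=o(\kappa)$. Write $t=1-w_0$ for the total weight on the large models. Let $w^t$ give weight $t/J$ to each large model and weight $1-t$ to model 0. Let $\boldsymbol\phi=(\phi_1,\ldots,\phi_n)^{\mathrm T}$ and $u=\boldsymbol\phi/\|\boldsymbol\phi\|$. Then $\mu=\|\mu\|u$ and $\|\mu\|^2/\kappa\to_p\alpha^2$.

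For $m\ge1$, the design matrix has i.i.d. centered normal rows, so its column space is uniformly distributed. Thus $h_{m,ii}$ has the law of $\chi_k^2/(\chi_k^2+\chi_{n-k}^2)$, with independent summands. Normal regression theory also gives $\boldsymbol\phi^{\mathrm T}A_m\boldsymbol\phi\sim\chi^2_{n-k}/(1+\lambda_n)$. We use the standard bound

$$\Pr(|\chi_d^2/d-1|>\epsilon)\le2e^{-d\epsilon^2/8},\qquad0<\epsilon\le1.\tag{A.15}$$

With a union bound, it yields

$$\max_{m\ge1,\,i}|nh_{m,ii}/k-1|\to_p0,\qquad \max_{m\ge1}|u^{\mathrm T}P_mu-\theta|\to_p0 .$$

For model 0, $h_{0,ii}=1/n$ and $\|P_0u\|\to_p0$. Consequently, uniformly on $\mathcal W$,

$$D(w)/\kappa=t^2+o_p(1),\qquad S(w)/\kappa\ge\{u^{\mathrm T}A(w)\mu\}^2/\kappa=\alpha^2(1-\theta t)^2+o_p(1).\tag{A.16}$$

Conditionally on $\boldsymbol\phi$, Lemma A.4 applies to $P_1,\ldots,P_J$. It gives $\|\bar P-(k/n)I\|_F^2=o_p(\kappa)$ and, since $u^{\mathrm T}\bar Pu\to_p\theta$, also $\|\bar Pu-\theta u\|\to_p0$. Therefore, uniformly in $t\in[0,1]$,

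$$R(w^t)/\kappa=p(t)+o_p(1),\qquad p(t)=\alpha^2(1-\theta t)^2+t^2=\frac1\rho+\alpha^2\rho\Big(t-\frac\theta\rho\Big)^2 .$$

So $w^t$ attains the lower bound in (A.16) up to $o_p(1)$. Since $0<\theta/\rho<1$,

$$\xi/\kappa\to_p1/\rho,\qquad \inf S/\kappa\to_p\alpha^2(1-\theta)^2 .$$

This proves Assumption 2 and $\rho_n\to_p\rho$. The other assumptions follow from the Gaussian case in Section 3.1.

If $\widehat w$ is in-sample optimal, then $R(\widehat w)/\kappa\to_p1/\rho$. By (A.16), its total weight on the large models satisfies $\widehat t\to_p\theta/\rho$. Hence

$$\frac{S(\widehat w)}{\kappa}=\frac{R(\widehat w)-D(\widehat w)}{\kappa}\to_p\frac1\rho-\frac{\theta^2}{\rho^2}=\alpha^2(1-\theta^2/\rho)^2>0 .$$

Part (a) follows from (A.12), and its special cases follow by substitution.

JMA and every out-of-sample optimal rule satisfy (A.13). By (A.16), this forces $\widehat t\to_p1$, so $R(\widehat w)/\kappa\to_pp(1)$. Since $\rho\,p(1)=1+\alpha^2(\rho-\theta)^2$, part (b) follows. □

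## A.5. PROOF OF THEOREM 5

**The design.** We may assume that $b=b_n\le\log n$. Put

$$k=\lceil n^{0.9}\rceil,\qquad J=\lceil n^{1/4}\rceil,\qquad h=k/n,\qquad \kappa=nh^2,\qquad c=b^{1/2}h .$$

Define $t$ and $w^t$ as in Appendix A.4. Let $\phi,\omega,\chi,e,\epsilon_{mj}$ be independent standard normal variables, let $x$ contain all of them except $e$, and set

$$y=\gamma\phi+c\,\omega+e .$$

Model $m\in\{1,\ldots,J\}$ uses the regressors $\phi+(b/\gamma)\chi,\epsilon_{m2},\ldots,\epsilon_{mk}$. Model 0 uses only $\phi-(b/\gamma)\chi$. The same symbols will denote the corresponding sample vectors.

Put $v_m=c\omega-b\chi$ for $m\ge1$, and $v_0=c\omega+b\chi$. Then $f-v_m$ lies in model $m$. Hence $\widehat f_m-f$ equals $-v_m$ plus the least squares fit of $v_m+e$, and the same holds for the leave-one-out fits. In particular, $\eta_n\le\max_m\|v_m\|^2+k=O_p(nb^2)$. Assumptions 1, 3, and 5 hold for any $\gamma$.

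For fixed $n$, let $\gamma\to\infty$ in this representation. Almost surely and uniformly in $w$, the quantities $L,L^o,R,\mathcal J$, and $\bar h$ converge to their versions with $\phi$ as the first regressor of every model. Choose $\gamma=\gamma_n$ so large that all these differences are at most $n^{-2}$ with probability at least $1-n^{-2}$. Errors of this size do not affect the arguments below, so we work with the limiting versions. In them, the $P_m$ are independent of $(\chi,\omega,e)$, and

$$L(w)=\|bN(w)\chi-cA(w)\omega+P(w)e\|^2,\qquad N(w)=\sum_{m\ge1}w_mA_m-w_0A_0 .$$

**The remaining assumptions.** Let $\Pi$ project onto the orthogonal complement of $\mathrm{span}\{A_m\chi:0\le m\le J\}$. It annihilates $N(w)\chi$ and is independent of $\omega$. Thus

$$R(w)^{1/2}\ge c\|\Pi A(w)\omega\|\ge c\big(\|\Pi\omega\|-\max_m\|P_m\omega\|\big).$$

By (A.15) and the leverage distribution used in Appendix A.4, we have $\xi\ge nc^2/4=b\kappa/4$ and $\bar h\le2h$ outside events of summable probability. The Borel–Cantelli lemma gives the stated almost sure limits, and Assumptions 2 and 4 hold with $\rho=0$.

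**The in-sample loss.** Conditionally on the $P_m$, the mean of $L(w)$ is

$$q(w)=b^2\|N(w)\|_F^2+c^2\|A(w)\|_F^2+\|P(w)\|_F^2\ge c^2(n-2k).$$

Apply Lemma A.2 to the stacked vector $(\chi,\omega,e)$, with $c_0=O(b)$. Since $M^2b^2=o(b\kappa)$, it gives $L/q\to_p1$ uniformly. Moreover,

$$\|N(w)\|_F^2\ge\{\mathrm{tr}N(w)\}^2/n=n\{2t-1-th+(1-t)/n\}^2.\tag{A.17}$$

Lemma A.4 gives $\|\bar P-hI\|_F^2=o_p(\kappa)$. At $t=1/(2-h)$, it follows that $\|N(w^t)\|_F^2=o_p(\kappa)$ and $\|P(w^t)\|_F^2=O_p(\kappa)$. Hence

$$\inf L=o_p(b^2\kappa).\tag{A.18}$$

**Proof of (a).** By (A.17) and (A.18), an in-sample optimal rule has $2\widehat t-1-\widehat th=o_p(h)$. Thus $2\widehat t-1=h/2+o_p(h)$.

The function $\widehat f_w-f$ equals $b(2t-1)\chi-c\omega$ plus a linear combination of $\phi$ and the $\epsilon_{mj}$. By orthogonality,

$$L^o(\widehat w)\ge nb^2(2\widehat t-1)^2=b^2\kappa\{1/4+o_p(1)\}.$$

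Now consider $w^{1/2}$. The response $v_m+e$ is independent of the standard normal regressors. By the mean of the inverse Wishart distribution, each estimated coefficient has second moment at most $(1+b^2+c^2)/(n-k-1)$. Different models share only the regressor $\phi$, so

$$\mathbb EL^o(w^{1/2})\le nc^2+\frac{n(1+b^2+c^2)(1+k/J)}{n-k-1}=o(b^2\kappa).$$

This proves (a). □

**Proof of (b).** Define $\widetilde N$ and $\widetilde q$ by replacing $P_m$ with $\widetilde P_m$, and $A_m$ with $I-\widetilde P_m$, in $N$ and $q$. Each $\widetilde P_m$ has zero diagonal, so

$$\widetilde q(w)\ge nb^2(2t-1)^2+b\kappa .$$

Apply Lemma A.2 as above, with $K$ extracting $e$ from the stacked vector. It gives $\mathcal J(w)-\|e\|^2=\widetilde q(w)\{1+o_p(1)\}$ uniformly.

The off-diagonal part of $\bar P$ has Frobenius norm at most $\|\bar P-hI\|_F$. Therefore

$$\Big\|J^{-1}\sum_{m\ge1}\widetilde P_m\Big\|_F\le\|\bar P-hI\|_F+2\bar h\sqrt k=o_p(\kappa^{1/2}),$$

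while $\|\widetilde P_0\|_F=O_p(1)$. The identity matrices cancel in $\widetilde N(w^{1/2})$, so $\widetilde q(w^{1/2})=o_p(b^2\kappa)$.

It follows that JMA has $2\widehat t-1=o_p(h)$. By (A.17), $L(\widehat w_{\rm JMA})\ge b^2\kappa\{1/4+o_p(1)\}$. Comparison with (A.18) proves (b). □
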